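# Local Decoding of Convolutional Sparse Codes for Random and Generic Filters, with Application to Seismic Reflectivity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron in a convolutional network sees only its receptive field. In contrast, the standard pursuits that recover a convolutional sparse code at any dynamic range couple the entire signal. We show that for random filters this coupling is unnecessary. Let the taps be independent signs or Gaussians, and let at most $s$ active atoms touch a patch that fits inside a filter. Suppose the patch has at least $s$ times a polylogarithmic number of samples. Then, with high probability over the filters, the coefficients of all atoms covering the patch can be computed from that patch alone. The algorithm uses at most $s$ iterations of locally normalized thresholding and least squares, followed by a median. It is exact without noise and stable with noise, for all such supports, all amplitudes and any fixed spatial dimension. The patch size is nearly optimal: no fixed set of fewer than $2s$ samples suffices for a filter with two or more nonzero taps. In one dimension, $2s$ consecutive samples inside the filter suffice for identification, for almost every filter bank. For the sampled and truncated Ricker wavelet, outside finitely many dominant frequencies, a bounded receptive field exists when reflectors are at least three samples apart. A separation of two is not enough.

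## I. Introduction

Convolutional sparse coding (CSC) describes a signal as $y=Dx+e$. The columns of $D$, called atoms, are all the shifts of $m$ short filters, the code $x$ is locally sparse, and $e$ is noise. The model is local, since each sample depends on few coefficients. It is much less clear that its inverse is local.

Existing guarantees are of two kinds. Thresholding, which is the forward pass of a convolutional neural network (CNN), reads only the samples under a filter. It succeeds when the nonzero amplitudes are comparable [3]. Orthogonal matching pursuit (OMP) and basis pursuit (BP) accept any amplitudes, but they solve one problem for the whole signal [2]. Unrolled solvers [4], [5] lie in between. Their guaranteed error decreases geometrically with depth, so the depth and receptive field required by these guarantees grow with the dynamic range.

Pereg, Cohen and Vassiliou [1] sought both advantages at once. Their receptive field normalization (RFN) divides the residual by its local energy before thresholding. On strongly unbalanced seismic data they obtained good codes in two to five iterations. Their analysis, however, removes the amplitude condition only when each window is touched by at most one active atom. This leaves a basic question.

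*How many samples must be read to recover one coefficient exactly, when $s$ atoms overlap and nothing is known about their amplitudes?*

The answer need not be finite, even for a nearly orthogonal dictionary (Section III). We show that it is typically of order $s$. Our contributions are as follows.

1. For random sign or Gaussian filters of side $n$ in a fixed dimension $q$, a patch of $O(s\log^{q+4}(mn))$ samples inside an atom suffices for stable, polynomial-time recovery of its coefficient. This holds with high probability, simultaneously for all codes with at most $s$ active atoms touching the patch (Theorems 1 and 2).
2. For these filters, $s$ iterations suffice at every dynamic range. With Gaussian amplitudes, a constant number suffices asymptotically when $s$ is a power below one of the window size and $mn$ is polynomial in it (Corollary 1).
3. Every filter with at least two nonzero taps needs $2s$ samples. In one dimension with $2s\le n$, this bound is attained for almost every filter bank, by exhaustive search (Theorem 3).
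4. For the truncated Ricker wavelet, at all but finitely many frequencies, three samples is the exact separation threshold for a bounded receptive field. Noise-free recovery then reduces to one linear system (Theorem 4). As the receptive field grows, the worst-case noise gain tends to that of global inversion (Theorem 5).

The main difficulty is the edge of the window. An atom that enters the window by a few samples may be impossible to identify, yet it may be arbitrarily strong. We charge each active atom the reciprocal of its overlap with the window. The total charge can be large in some windows, but its average over sliding windows is only a harmonic sum. In most windows, therefore, even the cut atoms can be recovered and cancelled exactly. A median discards the other windows.

Section II reviews related work, and Section III states the model. Section IV presents the algorithm and its guarantees. Section V treats seismic reflectivity, and Section VI concludes. The proofs are in the appendices.

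## II. Background and Related Work

### A. Convolutional Sparse Coding

Let $\mu$ be the mutual coherence of $D$, and let $s$ bound the number of nonzeros per stripe. Papyan, Sulam and Elad [2] proved that global OMP and BP succeed when $s<\frac12(1+1/\mu)$. For $m\ge2$ filters of length $n$, this allows $s=O(\sqrt n)$. They also solve the global problem by local operations, in which neighboring patches communicate until convergence.

The thresholding guarantee of [3] multiplies $1/\mu$ by the ratio $|x|_{\min}/|x|_{\max}$. In [1] this ratio is replaced by a local one, under simplifying assumptions on the local energy, and it disappears for $s=1$. We are not aware of an earlier CSC guarantee that combines many overlapping atoms, arbitrary amplitudes and a bounded receptive field.

### B. Random Convolutions and Weighted Sparsity

Partial random convolutions allow sparse recovery from a nearly optimal number of samples [6], [7]. In these results every column is present in every observed row. In a window of a CSC signal, columns are cut to all possible lengths.

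We handle cut columns through weighted sparsity and the weighted restricted isometry property of Rauhut and Ward [8], which we verify with the chaos bound of [6]. Our inner iteration is a weighted form of hard thresholding pursuit [9]; see also [10]. Amplitude-free iteration counts for the unweighted pursuit appear in [11]. Averaging over the position of a cut is reminiscent of the shifting strategy of [12].

### C. Convolutional Codes and Deconvolution

Inverses with finite memory were studied by Massey and Sain [13]. Closest to Theorem 3 are complete maximum distance profile codes, which correct erasures at known positions from one window [14], [15]. The generic part of our Lemma 1 is a real version of the superregularity used in that theory, and its dominant-term proof is in the spirit of [16].

Convex Ricker deconvolution under a separation proportional to the pulse width is analyzed in [17]. That result allows off-grid spikes and uses samples near every spike. Our Theorem 4 is on the grid and uses one window. Its linearization step adapts an idea of Arora and Ge [18]. The proof of Theorem 5 uses exponential weights in the manner of [19].

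## III. Problem Formulation

### Signal model

Signals are indexed by $\mathbb Z^q$. The real filters $g_1,\dots,g_m$ are supported on $B=\{0,\dots,n-1\}^q$. The atom with index $j=(p,k)$ is $d_j[t]=g_p[t-k]$, and its *footprint* is $B_j=k+B$. We observe
$$y=Dx+e=\sum_j x_jd_j+e. \tag{1}$$
Each sample is a finite sum, so $x$ need not be bounded. The support of $x$ is $K$. We write $\|\cdot\|$ for the Euclidean and operator norms. Subscripts by sets denote restrictions, and $C$ denotes an absolute constant that may change between lines.

*Definition 1: Stripe and Core.* The stripe and the core of a finite set of samples $Q$ are
$$J(Q)=\{j:B_j\cap Q\ne\emptyset\},\qquad J^\circ(Q)=\{j:B_j\supseteq Q\}.$$
The submatrix of $D$ with rows $Q$ and columns $J(Q)$ is $D_Q$. A code is *$s$-sparse on $Q$* if $|K\cap J(Q)|\le s$.

Our goal is to recover $x$ on $J^\circ(Q)$ from $y_Q$. There are two obstacles.

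First, low coherence does not imply locality. Take one filter with $g[0]=1$, $g[n-1]=-\rho$ and no other taps. Its coherence $\rho/(1+\rho^2)$ is arbitrarily small. Put $x[(n-1)l]=\rho^l$ for $|l|\le N$, and zero elsewhere. This code has at most three nonzeros in any $2n-1$ consecutive shifts. Yet $x[0]=1$, while $Dx$ vanishes on any given finite set once $N$ is large. This is the analogue of a catastrophic encoder [13].

Second, the usual recovery conditions fail for $D_Q$. When $m\ge2$, two atoms that meet a window in the same single sample give linearly dependent columns. One could look for a subwindow that cuts no active atom. But $s$ evenly spaced ends leave an uncut interval of length $s$ only if the patch has about $s^2$ samples.

## IV. Proposed Method

### A. Median Receptive Field Pursuit

Fix integers $s,h\ge1$ with $2h-1\le n$. A *window* is a cube of side $h$, and a *patch* is a cube of side $2h-1$. Each patch contains $h^q$ windows. Let $H=\sum_{l=1}^h1/l$.

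*Definition 2: Envelope.* An envelope consists of positive functions $\phi_1,\dots,\phi_m$ on $B$. It has crest factor $\kappa$ if, for every $p$ and every box $B'\subseteq B$,
$$|B'|\max_{t\in B'}\phi_p[t]^2\le\kappa\sum_{t\in B'}\phi_p[t]^2.$$

The envelope describes the nominal size of the taps. The flat envelope $\phi_p\equiv1$ has $\kappa=1$. A concave taper in one dimension has $\kappa\le9$, because its mean on an interval is at least a third of its maximum there.

*Definition 3: Normalized Dictionary and Load.* For a window $W$ and $j=(p,k)\in J(W)$, set
$$a_j=\Big(\sum_{t\in W\cap B_j}\phi_p[t-k]^2\Big)^{1/2},\qquad w_j=\frac1{a_j}\max_{t\in W\cap B_j}\phi_p[t-k].$$
The normalized dictionary is $A=D_W\,\mathrm{diag}(a_j)^{-1}$. The load of $S\subseteq J(W)$ is $\omega(S)=\sum_{j\in S}w_j^2$.

By Definition 2,
$$w_j^2\le \kappa/|B_j\cap W|, \tag{2}$$
with equality for the flat envelope. Define
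$$\Omega=4\kappa s\,(H/h)^q,\qquad J_\Omega=\{j\in J(W):w_j^2\le\Omega\},\qquad \Lambda=\max_{i,j\in J_\Omega}\frac{a_i}{a_j}.$$
For the flat envelope, $1/\Omega\le a_j^2\le h^q$ on $J_\Omega$, so $\Lambda\le2\sqrt{sH^q}$.

*Definition 4: Window Isometry.* The dictionary is a $\delta$-window isometry if
$$\|A_S^TA_S-I\|\le\delta\quad\text{whenever }\omega(S)\le5\Omega. \tag{3}$$
By shift invariance, this does not depend on the position of $W$.

**Algorithm 1: Median Receptive Field Pursuit**

*Input:* the samples $y_P$ on a patch $P$, a threshold $\beta\ge0$, and a number of iterations $N_{\rm it}$.

For every window $W\subseteq P$ independently, start from $u^0=0$ and $S_0=\emptyset$. For $\theta=0,\dots,N_{\rm it}-1$:

1. Compute $r=y_W-Au^\theta$ and $v=u^\theta+A^Tr$.
2. Find the smallest $\sigma\ge0$ such that $\{j\in J_\Omega:|v_j|>\sigma w_j\}$ has load at most $2\Omega$.
3. Set $\lambda=\max(\beta\|r\|,\sigma)$ and $S_{\theta+1}=\{j\in J_\Omega:|v_j|>\lambda w_j\}$.
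4. Let $u^{\theta+1}$ minimize $\|y_W-Au\|$ among vectors supported on $S_{\theta+1}$.

The estimate from this window is $x^W_j=u_j^{N_{\rm it}}/a_j$.

*Output:* $\hat x_j=\operatorname{median}_{W\subseteq P}x_j^W$ for every $j\in J^\circ(P)$.

As in [1], the threshold scales with the local residual, and amplitudes are refitted by least squares. The method differs from RFN in three ways. Windows exchange no information during the iterations, cut atoms are charged for their short overlap, and the results are merged by a median. For $N_{\rm it}\le s\le h^q$, the number of arithmetic operations per patch is polynomial in $mn^q$. It depends on neither the amplitudes nor the signal length.

### B. Theoretical Analysis

For $j\in J^\circ(P)$, let $\underline a_j$ be the minimum of $a_j$ over the windows in $P$. For the flat envelope, $\underline a_j=h^{q/2}$. Let $R$ be the ratio of the largest to the smallest nonzero $|x_j|$ in $J(P)$, with $R=1$ if there is none.

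**Theorem 1 (Recovery from a Single Patch).** *Let $D$ be a $\delta$-window isometry with $0<\delta\le1/10$, and let $0\le\beta\le2\delta/\sqrt\Omega$. Let $x$ be $s$-sparse on a patch $P$. Assume that*
$$N_{\rm it}\ge s\qquad\text{or}\qquad 2\sqrt s\,R\Lambda\,(4\delta)^{N_{\rm it}}<1. \tag{4}$$
*Then, for every noise $e$, Algorithm 1 satisfies*
$$\Big(\sum_{j\in J^\circ(P)}\underline a_j^2\,(\hat x_j-x_j)^2\Big)^{1/2}\le25\,\|e_P\|. \tag{5}$$
*In particular, recovery on the core is exact when $e_P=0$.*

*Proof:* see Appendix A.

No amplitude appears on the right of (5), and the algorithm does not need to know the noise level. For sign filters, (5) is optimal up to a factor depending only on $q$, since the noise can cancel an atom on the patch.

Condition (3) can be certified for given filters. For sign filters with the flat envelope, let $\mu_*=\max_{i\ne j}|\sum_{t\in W}d_i[t]d_j[t]|$. Then $|(A^TA-I)_{ij}|\le\mu_*w_iw_j$, so (3) holds with $\delta=5\Omega\mu_*$. The next theorem goes well beyond such pairwise bounds.

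**Theorem 2 (Nearly Minimal Receptive Field for Random Filters).** *Let $g_p[t]=\phi_p[t]\xi_p[t]$, where the $\xi_p[t]$ are independent uniform signs or independent standard Gaussians. Put $L=\log(2m(2n)^q)$ and let $0<\delta\le1/10$. If $2h-1\le n$ and*
$$h^q\ge C\,\delta^{-2}\kappa\,s\,H^qL^4, \tag{6}$$
*then $D$ is a $\delta$-window isometry with probability at least $1-2e^{-L^4}$. On this event, Theorem 1 applies simultaneously to all patches, all codes that are $s$-sparse on them, and all noise vectors.*

*Proof:* see Appendix B.

For fixed $q$ and $\kappa$, the smallest admissible patch has $O(s\log^{q+4}(mn))$ samples, which may be far fewer than the filter has. The largest patch allows $s$ of order $n^q/\log^{q+4}(mn)$. In both cases a coefficient is computed only from samples that its own CNN neuron reads.

Short patches also give protection against gross errors. Suppose a footprint contains several disjoint patches, and on more than half of them the code is $s$-sparse and the noise is zero. The median of their outputs is then exact, whatever the other patches contain.

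**Corollary 1 (A Few Iterations for Gaussian Amplitudes).** *Fix $q$, $b>0$ and $0<\gamma<1$. Take random filters as in Theorem 2, with the flat envelope, $2h-1\le n$ and $mn\le h^b$. Let $s=\lfloor h^{q\gamma}\rfloor$ and $\beta=0$. Fix a patch and a support that is $s$-sparse on it, and draw independent standard Gaussian amplitudes. With probability tending to one as $h\to\infty$, (5) holds after*
$$N_{\rm it}=1+\Big\lfloor\frac{4\gamma}{1-\gamma}\Big\rfloor$$
*iterations.*

*Proof:* see Appendix B.

Thus two iterations suffice for $\gamma<1/3$, and five suffice for $\gamma<5/9$. We now show that the patch size in Theorem 2 is optimal up to logarithmic factors.

**Theorem 3 (The Exact Number of Samples).**

1. *Take any filter bank in any dimension, and an atom $i$ with at least two nonzero taps. For every set $Q$ of fewer than $2s$ samples, there are codes $x,x'$ with at most $s$ nonzeros each such that $Dx=Dx'$ on $Q$ and $x_i\ne x_i'$.*
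2. *Let $q=1$ and $2s\le n$. For Lebesgue-almost every filter bank, the following holds on every interval $W$ of $2s$ samples. If $x,x'$ are $s$-sparse on $W$ and $Dx=Dx'$ on $W$, then $x=x'$ on $J^\circ(W)$.*

*Proof:* see Appendix C.

## V. Seismic Reflectivity Estimation

Seismic dictionaries are highly coherent, so Theorem 1 does not apply to them. Locality can nevertheless be established by algebraic means. Let $q=m=1$, let $n\ge3$ be odd, and consider the sampled and truncated Ricker wavelet
$$g\big[\tau+\tfrac{n-1}2\big]=(1-2\alpha\tau^2)e^{-\alpha\tau^2},\qquad|\tau|\le\tfrac{n-1}2. \tag{7}$$
Here $\alpha=(\omega_0T_{\rm s})^2/4$, where $\omega_0$ is the dominant radial frequency and $T_{\rm s}$ is the sampling interval. A reflectivity is *$\Delta$-separated* if its nonzeros are at least $\Delta$ samples apart.

The amplitude-free result of [1] needs pulses that do not overlap. The true threshold is independent of the pulse length.

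**Theorem 4 (Three-Sample Separation).** *Fix an odd $n\ge3$. For all but finitely many $\alpha>0$, noise-free data from the wavelet (7) have the following properties.*

1. *For $\Delta\ge3$, a $\Delta$-separated reflectivity is determined on $J(W)$ by the samples on any interval $W$ of length $2\lceil(n-1)/(\Delta-2)\rceil$.*
2. *If $W$ is an interval of length $3n^2$, a $3$-separated reflectivity can be computed on $J(W)$ from $y_W$, in exact arithmetic. This requires linear recursions and at most one linear system with $O(n^2)$ equations and unknowns.*

*In contrast, for any wavelet with at least two nonzero taps, no finite set of samples determines $x[0]$ among all finitely supported $2$-separated reflectivities.*

*Proof:* see Appendix D.

These procedures may be badly conditioned. The last theorem shows that a larger receptive field, still independent of the amplitudes, removes almost all the instability caused by locality. Write $x[k]\in\mathbb R^m$ for the coefficients at shift $k$.

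**Theorem 5 (Local Inversion Approaches the Global Noise Gain).** *Let $q=1$. Let $\mathcal X\ne\{0\}$ consist of all codes whose support belongs to a given shift-invariant family that is closed under taking subsets. Assume that, for some $r_0$, the samples of $Dx$ on $[-r_0,r_0]$ determine $x[0]$ within $\mathcal X$. Define*
$$c=\inf\Big\{\frac{\|Dx-Dx'\|}{\|x-x'\|}:\ x\ne x'\in\mathcal X\text{ finitely supported}\Big\}.$$
*Then $c>0$. For every $0<\eta\le1$ there is $\ell=O(\eta^{-1}\log(2/\eta))$ such that, for all finite intervals $I$ and all $x,x'\in\mathcal X$,*
$$\|(x-x')_I\|\le\frac{1+\eta}{c}\,\big\|(Dx-Dx')_{I+[-\ell,\ell]}\big\|. \tag{8}$$
*The implied constant depends only on $D$ and $\mathcal X$.*

*Proof:* see Appendix E.

Theorem 4 supplies the hypothesis for separated Ricker reflectivities. Theorem 3 supplies it for almost every filter bank and codes that are $s$-sparse on every interval of $2s\le n$ samples.

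Suppose the noise has norm at most $\varepsilon$ on $I+[-\ell,\ell]$. By (8), any admissible code that fits the data there within $\varepsilon$ has error at most $2(1+\eta)\varepsilon/c$ on $I$. Such a code can be found by exhaustive search over local supports. For comparison, under noise of total norm at most $\varepsilon$, even a decoder that reads the entire trace has worst-case error at least $\varepsilon/c$.

## VI. Conclusions

For random filters, convolutional sparse coding can be carried out inside a single receptive field, stably and at any dynamic range. The number of samples needed is within logarithmic factors of the lower bound $2s$, and at most $s$ iterations are required. Generic one-dimensional filter banks and the Ricker wavelet also admit bounded receptive fields, under the conditions of Theorems 3 and 4.

The guarantees of Theorems 1 and 2 concern Algorithm 1, not the original iteration of [1]. Their constants are not tuned for short filters, and we report no experiments. For coherent wavelets we obtained a polynomial-time noise-free decoder and a nearly optimally stable exhaustive one. Finding one local decoder with both properties remains open.

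## Appendix A

**Proof of Theorem 1**

*Step 1: Most windows have small load.* Call a window $W\subseteq P$ *good* if $K_W=K\cap J(W)$ has load at most $\Omega$.

First let $q=1$. As a window slides across a footprint, the overlap takes the values $1,\dots,h-1$, then equals $h$ at $n-h+1\ge h$ positions, and then decreases. Among $h$ consecutive positions, each positive value below $h$ therefore occurs at most once. The reciprocals of the positive overlaps sum to at most $H$.

In dimension $q$ the overlap is a product of one-dimensional overlaps, so the corresponding sum is at most $H^q$. By (2),
$$h^{-q}\sum_{W\subseteq P}\omega(K_W)\le\kappa s(H/h)^q=\Omega/4,$$
where each load is computed in its own window. By Markov's inequality, at least three quarters of the windows are good.

*Step 2: One iteration in a good window.* Let $u_j=a_jx_j$, so that $y_W=Au+e_W$. Since the window is good, $K_W\subseteq J_\Omega$. Put
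$$\varepsilon=\|e_W\|,\quad E_\theta=\|u-u^\theta\|,\quad M_\theta=K_W\setminus S_\theta,\quad G_\theta=\|u_{M_\theta}\|.$$
The vector $u-u^\theta$ is supported on a set of load at most $3\Omega$, and
$$v-u=(A^TA-I)(u-u^\theta)+A^Te_W.$$
Since $\sqrt{1+\delta}\le1.05$, condition (3) gives
$$\|(v-u)_F\|\le\delta E_\theta+1.05\,\varepsilon\quad\text{whenever }\omega(F)\le2\Omega. \tag{9}$$

The normal equations give $v=u^\theta$ on $S_\theta$. Applying (9) with $F=S_\theta$ yields $E_\theta\le G_\theta+\delta E_\theta+1.05\varepsilon$. Hence
$$E_\theta\le(G_\theta+1.05\,\varepsilon)/0.9. \tag{10}$$

Next we bound the threshold. If $\sigma>0$, its minimality implies that $\{j\in J_\Omega:|v_j|\ge\sigma w_j\}$ has load greater than $2\Omega$. The part of this set outside $K_W$ has load greater than $\Omega$. Each element has load at most $\Omega$, so this part has a subset $F$ with $\Omega<\omega(F)\le2\Omega$. As $u_F=0$, (9) gives
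$$\sigma\sqrt\Omega\le\|v_F\|\le\delta E_\theta+1.05\,\varepsilon.$$
The resulting bound on $\sigma$ is trivial when $\sigma=0$. Also, $\|r\|\le1.05E_\theta+\varepsilon$ by (3), and $\beta\sqrt\Omega\le2\delta$. Therefore
$$\lambda\sqrt\Omega\le2.1\,\delta E_\theta+1.05\,\varepsilon.$$

On $M_{\theta+1}$ we have $|v_j|\le\lambda w_j$, and this set has load at most $\Omega$. Using (9) and then (10),
$$G_{\theta+1}\le\lambda\sqrt\Omega+\delta E_\theta+1.05\,\varepsilon\le3.1\,\delta E_\theta+2.1\,\varepsilon\le4\delta\,G_\theta+2.5\,\varepsilon. \tag{11}$$

*Step 3: Termination.* We claim that $G_{N_{\rm it}}\le10\varepsilon$ under either condition in (4). By (11), once $G_\theta\le10\varepsilon$, this remains true at all later iterations.

Suppose that $G_s>10\varepsilon$. Then $G_\theta>10\varepsilon$ for all $\theta\le s$, and (11) gives $G_{\theta+1}\le0.65\,G_\theta$. Since $0.65^2<1/2$,
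$$\sum_{\theta<\theta'\le s}G_{\theta'}^2<G_\theta^2\qquad(0\le\theta\le s).$$
Thus each $M_\theta$ contains an index that lies in none of $M_{\theta+1},\dots,M_s$. This produces $s+1$ distinct elements of $K_W$, a contradiction. The claim follows when $N_{\rm it}\ge s$.

Under the second condition in (4), iterating (11) gives
$$G_{N_{\rm it}}\le(4\delta)^{N_{\rm it}}\|u\|+4.2\,\varepsilon.$$
If $M_{N_{\rm it}}$ is empty, the claim holds. Otherwise $\|u\|\le\sqrt s\,R\Lambda\,G_{N_{\rm it}}$, so the first term is at most $G_{N_{\rm it}}/2$. Hence $G_{N_{\rm it}}\le8.4\varepsilon$.

By (10), every good window satisfies $E_{N_{\rm it}}\le12.5\,\|e_P\|$.

*Step 4: The median.* Fix $j\in J^\circ(P)$. At least half of the windows satisfy $|x_j^W-x_j|\ge|\hat x_j-x_j|$. By Step 1, at least $h^q/4$ of these are good. Hence
$$\underline a_j^2(\hat x_j-x_j)^2\le\frac4{h^q}\sum_{W\text{ good}}a_j(W)^2\,(x_j^W-x_j)^2.$$
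Summing over $j$ bounds the square of the left side of (5) by $4\cdot12.5^2\|e_P\|^2$. ∎

## Appendix B

**Proof of Theorem 2**

We use two published results.

(a) [6, Theorem 3.1 and (2.1)]. Let $\mathcal V$ be a set of matrices with Frobenius radius $d_F$ and operator-norm radius $d_2$. Let $\gamma_2$ be its Talagrand functional in the operator norm, which is at most $C\int_0^{d_2}\sqrt{\log\mathcal N(\mathcal V,\rho)}\,d\rho$, with $\mathcal N$ the covering number. For a vector $\xi$ of independent signs or standard Gaussians,
$$\sup_{V\in\mathcal V}\big|\|V\xi\|^2-\|V\|_F^2\big|\le C(\gamma_2^2+\gamma_2d_F+d_Fd_2)+t$$
except with probability
$$2\exp\Big(-\frac1C\min\Big\{\frac{t^2}{d_2^2(\gamma_2+d_F)^2},\frac t{d_2^2}\Big\}\Big).$$

(b) [20, Theorem 4.1.1]. If $Y_1,\dots,Y_l$ are $n_1\times n_2$ matrices of norm at most one and $\epsilon_i$ are independent signs, then $\mathbb E\|\sum_i\epsilon_iY_i\|\le\sqrt{2l\log(n_1+n_2)}$.

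Fix a window $W$, and collect the random taps in $\xi\in\mathbb R^{mn^q}$. For $j=(p,k)\in J(W)$, define an $h^q\times mn^q$ matrix $Z_j$ as follows. For each $t\in W\cap B_j$, its entry in row $t$ and column $(p,t-k)$ is $\phi_p[t-k]/(a_jw_j)$. All other entries vanish.

Each row and column of $Z_j$ has at most one nonzero. Hence $\|Z_j\|=1$ and $\|Z_j\|_F=1/w_j$. The position of an entry determines $j$, so different $Z_j$ have disjoint supports. Consequently,
$$Au=V_u\xi,\qquad V_u=\sum_ju_jw_jZ_j,\qquad\|V_u\|_F=\|u\|.$$

Let $\mathcal V=\{V_u:\|u\|\le1,\ \omega(\operatorname{supp}u)\le5\Omega\}$. The supremum in (a) is the best constant in (3). By Cauchy–Schwarz, $\sum_j|u_j|w_j\le\sqrt{5\Omega}$. Therefore
$$\mathcal V\subseteq\sqrt{5\Omega}\,\mathcal E,\qquad\mathcal E=\operatorname{conv}\{\pm Z_j\}.$$
In particular, $d_F\le1$ and $d_2\le\sqrt{5\Omega}$.

We cover $\mathcal E$ by Maurey's empirical method. Put $M=|J(W)|$, and note that $2M\le e^L$ and $h^q+mn^q\le e^L$. Each $V\in\mathcal E$ is the mean of a random element of $\{\pm Z_j\}$. By symmetrization and (b), the average of $l$ independent copies has expected distance at most $\sqrt{8L/l}$ from $V$. There are at most $e^{Ll}$ such averages. Together with the volume bound in dimension $M$, this gives
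$$\log\mathcal N(\mathcal E,\rho)\le\min\{CL^2/\rho^2,\ M\log(3/\rho)\},\qquad0<\rho\le1.$$

Passing to a subset changes the covering radius by at most a factor of two. Splitting the entropy integral at $\rho=M^{-1/2}$ yields
$$\gamma_2\le C\sqrt\Omega\,\big(\sqrt L+L\log M\big)\le CL^2\sqrt\Omega.$$

By (6), $L^2\sqrt\Omega$ is at most a small absolute multiple of $\delta$, and in particular at most one. Apply (a) with $t$ a sufficiently large absolute multiple of $L^2\sqrt\Omega$. Both terms in the minimum are then at least a large multiple of $L^4$. With probability at least $1-2e^{-L^4}$, the supremum is at most $CL^2\sqrt\Omega$. This is at most $\delta$ if the constant in (6) is large enough. By shift invariance, this one event covers every window. ∎

**Proof of Corollary 1**

Let $N=h^q$. Then $L,H=O(\log N)$, so Theorem 2 applies with $\delta=N^{-(1-\gamma)/2+o(1)}$.

By a union bound, with probability $1-o(1)$ all active amplitudes in $J(P)$ have modulus between $1/(s\log N)$ and $\log N$. Hence $R\le s\log^2N$, and
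$$2\sqrt s\,R\Lambda\le N^{2\gamma+o(1)}.$$
The stated $N_{\rm it}$ satisfies $N_{\rm it}(1-\gamma)/2>2\gamma$. The second condition in (4) therefore holds for large $h$. ∎

## Appendix C

**Proof of Theorem 3**

*Part 1.* Suppose that $(d_i)_Q$ is not in the span of the other shifts of the same filter, restricted to $Q$. Then some $\psi$ supported on $Q$ has inner product one with $d_i$ and zero with all those shifts. Thus the correlation of $\psi$ with the filter is a single impulse.

In terms of Laurent polynomials, a product with a factor having at least two terms is then a monomial. This is impossible, because the lexicographically first and last terms of the product are distinct and nonzero.

Hence $(d_i)_Q$ is a combination of at most $|Q|$ other restricted atoms. This gives $z$ with $z_i=1$, at most $2s$ nonzeros, and $Dz=0$ on $Q$. Split its support to write $z=x-x'$.

*Part 2.* Call a square submatrix of $D_W$ *matchable* if its columns can be assigned bijectively to its rows so that column $j$ receives a row in $B_j$.

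**Lemma 1.** *Let $q=1$ and fix a finite interval $W$.*

1. *For almost every filter bank, all matchable submatrices of $D_W$ are nonsingular.*
2. *For the wavelet (7) and all but finitely many $\alpha>0$, any $|W|$ columns of $D_W$ are independent.*

*Proof.* Assign distinct real centers $c_j$ to the atoms, so that $c_j<c_{j'}$ implies $k\le k'$ for their shifts. Give a matching $j\mapsto t_j$ the cost $\sum_j(t_j-c_j)^2$. If $c_j<c_{j'}$ but $t_j>t_{j'}$, then
$$k\le k'\le t_{j'}<t_j\le k+n-1\le k'+n-1.$$
Exchanging the two rows is therefore allowed, and it lowers the cost by $2(t_j-t_{j'})(c_{j'}-c_j)>0$. So in a matchable submatrix the increasing matching is admissible and is the unique matching of least cost.

For the first claim, take $c_j=k+p/m$ and $g_p[t]=e^{-\alpha(t-p/m)^2}$ on $B$. A matching contributes $\pm e^{-\alpha\cdot\text{cost}}$ to the determinant. One term dominates as $\alpha\to\infty$, so the determinant is a nonzero polynomial in the taps. Finitely many such polynomials vanish only on a null set.

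For the second claim, let $W=\{1,\dots,l\}$ and choose shifts $2-n\le k_1<\dots<k_l\le l$. Then $t-n+1\le k_t\le t$, so the submatrix is matchable. With $c_j=k+(n-1)/2$, its determinant is a finite sum $\sum_bP_b(\alpha)e^{-b\alpha}$ with polynomial coefficients. The coefficient of least cost is, up to sign, a product of factors $1-2\alpha\tau^2$, so it is not the zero polynomial. The determinant is analytic on $\mathbb R$ and nonzero for large $\alpha$. It therefore has finitely many positive zeros. ∎

Now let $|W|=2s$ and take a filter bank as in the first claim. By shift invariance, the claim holds on all translates of $W$.

Suppose that $x_i\ne x_i'$ for some $i\in J^\circ(W)$. Then column $i$ of $D_W$ lies in the span of a set $S$ of at most $2s-1$ other columns, which we may take to be independent. Some $|S|\times|S|$ minor on these columns is nonzero, so they can be matched to distinct rows. At least one row remains unused. It can be assigned to $i$, because $B_i\supseteq W$. By Lemma 1 the columns $S\cup\{i\}$ are independent, a contradiction. ∎

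## Appendix D

**Proof of Theorem 4**

Put $r=n-1$. Exclude the value of $\alpha$ at which the end taps vanish. Also exclude the exceptional values in Lemma 1 for all window lengths up to $3n^2$.

*Part 1.* Let $s=\lceil r/(\Delta-2)\rceil$ and $|W|=2s$. The stripe consists of $2s+r\le s\Delta$ consecutive shifts, so a $\Delta$-separated code is $s$-sparse on $W$. Since any $2s$ columns of $D_W$ are independent, the code is determined on $J(W)$.

*Part 2.* Let $|W|=3n^2$ and $J=J(W)$. The space $\mathcal K=\{v\in\mathbb R^{\mathbb Z}:g*v=0\}$ is shift-invariant and has dimension $r$. Its restriction to $J$ is the kernel of $D_W$. Let $\mathcal U$ be the span of the pointwise products of two elements of $\mathcal K$. We need two facts.

- **(F1)** An element of $\mathcal K$ with $r$ zeros in $J$ vanishes on $J$.
- **(F2)** For all but finitely many $\alpha$, an element of $\mathcal U$ with $n^2$ zeros in $J$ vanishes on $J$.

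Fact (F1) follows from Lemma 1, since $|J|=|W|+r$.

We first prove (F2) for large $\alpha$. Write $b_\tau=(1-2\alpha\tau^2)e^{-\alpha\tau^2}$, and put $\rho_\tau=-b_\tau/b_{\tau+1}$ for $-r/2\le\tau<r/2$. As $\alpha\to\infty$,
$$\rho_0\sim\frac{e^\alpha}{2\alpha},\qquad\rho_{-1}\sim2\alpha e^{-\alpha},\qquad\rho_\tau\sim-\frac{\tau^2}{(\tau+1)^2}\,e^{\alpha(2\tau+1)}\quad(\tau\ne0,-1).$$
Thus $|\rho_{\tau+1}/\rho_\tau|\to\infty$. Evaluate $\sum_{|l|\le r/2}b_l\zeta^l$ at $\zeta=\rho_\tau t$ and divide by its $\tau$th term. The result tends to $1-t$, locally uniformly for $t>0$. There is therefore a real root $\rho_\tau(1+o(1))$. These $r$ roots are distinct, so they are all the roots.

It follows that $\mathcal U$ is spanned by the sequences $\lambda^{-k}$, where $\lambda$ runs over at most $n(n-1)/2$ distinct products of two roots. Each product is asymptotic to a nonzero constant times $\alpha^le^{l'\alpha}$, and it is negative exactly when $l$ is odd. So for large $\alpha$ no two products are opposite, and distinct products have distinct moduli.

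On each parity class of $k$, a nonzero element of $\mathcal U$ is then a nontrivial combination of at most $n(n-1)/2$ distinct real exponentials. By Rolle's theorem it has fewer than $n(n-1)/2$ zeros there. This proves (F2) for large $\alpha$.

To pass to other values of $\alpha$, choose a basis of $\mathcal K$ by fixing initial conditions in the recursion $g*v=0$. Form the matrix whose columns are the pairwise products of these basis elements, restricted to $J$. Fact (F2) says that any $n^2$ rows have the same rank as the whole matrix.

After clearing powers of the end taps, each minor is a finite sum $\sum_bP_b(\alpha)e^{-b\alpha}$. It either vanishes identically or has finitely many positive zeros. All these ranks are therefore constant outside a finite set of $\alpha$, which proves (F2).

We now describe the decoder. Every block of $3r$ consecutive shifts in $J$ is the stripe of $2r$ consecutive samples of $W$, and contains at most $r$ spikes. If $y$ vanishes on those samples, then $x$ vanishes on the block by Lemma 1. Forward and backward recursion then gives $x$ on all of $J$.

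Otherwise every such block contains a spike. There are then at least $r$ spikes at positions $k$ with $k,k+1\in J$. Compute any solution $z$ of $D_Wz=y_W$ by recursion. On $J$ we have $z=x+v$ for some $v\in\mathcal K$. Solve
$$z[k]z[k+1]=z[k]v'[k+1]+z[k+1]v'[k]-f[k]\qquad(k,k+1\in J) \tag{12}$$
for $v'\in\mathcal K$ and $f\in\mathcal U$. This linear system has $O(n^2)$ equations and unknowns. Since $x[k]x[k+1]=0$, it has the solution $v'=v$, $f[k]=v[k]v[k+1]$.

Take any solution and put $w=v'-v$. Subtracting the two instances of (12) and substituting $z=x+v$ shows that
$$x[k]w[k+1]+x[k+1]w[k]=f'[k]\qquad(k,k+1\in J)$$
for some $f'\in\mathcal U$.

By $3$-separation, among any three consecutive $k$ there is one with $x[k]=x[k+1]=0$. So $f'$ has at least $n^2$ zeros in $J$, and it vanishes there by (F2). Hence $w[k+1]=0$ at each of the spikes found above, and $w=0$ on $J$ by (F1). Every solution of (12) therefore gives $x=z-v'$ on $J$.

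*Separation two.* A wavelet with at least two nonzero taps has a complex $\zeta\ne0$ with $\sum_tg[t]\zeta^t=0$. The sequence $z[k]=\operatorname{Re}\zeta^{-k}$ satisfies $g*z=0$ and $z[0]=1$. Given a finite set $Q$, enlarge it so that $0\in Q$. Let $x$ and $-x'$ be the restrictions of $z$ to the even and the odd shifts in $J(Q)$. Both codes are finitely supported and $2$-separated. They produce the same samples on $Q$, but $x[0]\ne x'[0]$. ∎

## Appendix E

**Proof of Theorem 5**

Let $z=x-x'$. The restrictions of such differences to $J([-r_0,r_0])$ form a finite union of coordinate subspaces. On each subspace, the linear map $z\mapsto z[0]$ vanishes on the kernel of $D_{[-r_0,r_0]}$. Hence $\|z[0]\|\le C_1\|(Dz)_{[-r_0,r_0]}\|$ for a finite $C_1$.

Shifting this inequality and summing its square gives, for every finite interval $I'$,
$$\|z_{I'}\|\le C_2\,\|(Dz)_{I'+[-r_0,r_0]}\|,\qquad C_2=C_1\sqrt{2r_0+1}. \tag{13}$$
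In particular, $c\ge1/C_2>0$.

Write $g[\tau]=(g_p[\tau])_p$ and $\Gamma=\sum_\tau\tau\|g[\tau]\|$. Set
$$\eta'=\frac\eta4,\qquad\chi=\frac{\eta'}{n+2\Gamma/c},\qquad l=\Big\lceil\frac1\chi\log\frac{cC_2}{\eta'}\Big\rceil,\qquad\vartheta=e^{-\chi l},\qquad\ell=l+n+r_0.$$
Then $\chi n\le1$, $2\chi\Gamma\le\eta'c$ and $\vartheta\le\eta'/(cC_2)\le\eta'$.

Define $f(k)=\max\{e^{-\chi\operatorname{dist}(k,I)}-\vartheta,0\}$. This function lies in $[0,1]$, equals $1-\vartheta$ on $I$, and vanishes outside $I+[-l,l]$. The function $\log(f+\vartheta)$ is $\chi$-Lipschitz. For $0\le\tau<n$, therefore,
$$|f(k)-f(k+\tau)|\le2\chi\tau\,(f(k)+\vartheta).$$
The left side vanishes unless $k\in I'=I+[-l-n,l]$. Since
$$\big(D(fz)-f\,Dz\big)[t]=\sum_{\tau=0}^{n-1}\big(f(t-\tau)-f(t)\big)\,\langle g[\tau],z[t-\tau]\rangle,$$
the triangle inequality gives
$$\|D(fz)-f\,Dz\|\le2\chi\Gamma\,\big(\|fz\|+\vartheta\|z_{I'}\|\big).$$

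Let $Y=\|(Dz)_{I+[-\ell,\ell]}\|$. The codes $fx$ and $fx'$ are finitely supported and belong to $\mathcal X$. By the definition of $c$ and by (13),
$$c\|fz\|\le\|D(fz)\|\le Y+\eta'c\|fz\|+\eta'^2Y.$$
Finally, $\|fz\|\ge(1-\eta')\|z_I\|$ and $\eta'\le1/4$, so
$$c\|z_I\|\le\frac{1+\eta'^2}{(1-\eta')^2}\,Y\le(1+4\eta')\,Y.$$
This is (8). ∎
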